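# Binary matrices for measurement-optimal compressed sensing from $(\log\log N)^{2+o(1)}$ random bits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stable recovery of an approximately $k$-sparse vector of length $N$ needs $\Omega(k\log(N/k))$ linear measurements. In 2021, Lau and Jedwab obtained a nonuniform $\ell_2/\ell_1$ guarantee from $O(k\log N)$ binary measurements generated by $O(\log N\cdot\log(k\log N))$ random bits. We obtain the same guarantee and measurement count from $O((\log\log N)^2\log\log\log N)$ random bits, with a strongly explicit binary matrix. Recovery takes time $k^{3/2}N^{o(1)}$ deterministically, or $k\,\mathrm{polylog}\,N$ if the recovery algorithm may toss its own coins. We give three variants. With precomputed tables, $O(k\log(2N/k))$ measurements suffice for every $k$. With precomputed tables and randomized recovery, an $\ell_1/\ell_1$ guarantee is attained in time $O(k\log N)$. With $k\,2^{O((\log\log N)^2)}$ measurements, no randomness is needed.**

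## I. Introduction

### A. Context

A compressed sensing scheme [2], [3] consists of an $m\times N$ matrix $\mathcal M$ and an algorithm that computes an approximation $\widehat{\mathbf x}$ to $\mathbf x\in\mathbb R^N$ from $\mathcal M\mathbf x$. Write $\mathbf x_k$ for a best $k$-term approximation to $\mathbf x$, and $\sigma_k(\mathbf x)=\|\mathbf x-\mathbf x_k\|_1$. Lau and Jedwab [1] assess a scheme by four properties:

(P1) few measurements;

(P2) fast recovery;

(P3) an instance optimal error guarantee [4], such as the $\ell_p/\ell_1$ guarantee
$$\|\mathbf x-\widehat{\mathbf x}\|_p\le Ck^{1/p-1}\sigma_k(\mathbf x);\tag{1}$$

(P4) few random bits in the construction of $\mathcal M$.

We work in the nonuniform model: for each fixed $\mathbf x$, inequality (1) must hold with probability at least $0.99$. Optimal matrices are known to exist, so (P4) is a question about efficient construction. This paper asks how little randomness suffices when not even a logarithmic factor is conceded in (P1).

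### B. Related Work

Every nonuniform $\ell_1/\ell_1$ scheme makes $\Omega(k\log(N/k))$ measurements [5]. This order is attained with sublinear runtime in [10], [11]. Reductions in randomness for recovery by linear programming appear in [8], [9].

The closest work is that of Iwen [6] and of Lau and Jedwab [1], who sample blocks of rows from incoherent binary matrices, including those of Porat and Rothschild [7]. Naming even one block takes about $\log k$ bits. Table I gives their parameters.

Among deterministic constructions, Bourgain et al. [12] broke the quadratic barrier for restricted isometries, and Kümmerle and Mixon [13] reached sparsity $m^{2/3-o(1)}$. Extractors and expanders give $k\,2^{(\log\log N)^{O(1)}}$ measurements for exact recovery [14] and for the $\ell_1/\ell_1$ guarantee [15].

We borrow several ideas. Bit tests and median estimates are used as in [6], [18]. Voting over the seeds of an extractor is due to Indyk [14]. Placing a small incoherent structure in each bucket of an expanding graph appears in [16], [17]. Rounds of decreasing sparsity with summable error are used in [10].

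### C. Our Contributions

Our main result (Theorem 2) is a strongly explicit binary scheme with $O(k\log N)$ measurements that satisfies (1) for $p=1$ and $p=2$. Its matrix uses $O((\log\log N)^2\log\log\log N)$ random bits. The measurement count is order-optimal when $k\le N^{1-\varepsilon}$ for a constant $\varepsilon>0$. To our knowledge, all earlier efficient constructions with this measurement count and guarantee for general $k$ use $\Omega(\log k)$ random bits.

The scheme has a deterministic recovery algorithm with runtime $k^{3/2}N^{o(1)}$, and a randomized one with runtime $k\,\mathrm{polylog}\,N$. The coins of the latter are not counted in (P4).

Theorem 3 makes the measurement count order-optimal for every $k$, using precomputed tables. Theorem 4 attains $O(k\log N)$ for both measurements and runtime under the $\ell_1/\ell_1$ guarantee, using precomputed tables and randomized recovery. Both keep the same bound on the random bits in the matrix. Theorem 5 is a deterministic by-product. All results are asymptotic, and we do not optimize constants.

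| Scheme | Measurements | Runtime | Random bits in $\mathcal M$ | Guarantee |
|---|---|---|---|---|
| [6, Theorem 5 (2)] | $k\log^2N$ | $k\log^2N$ | $\log k\cdot\log(k\log N)$ | $\ell_2/\ell_1$ |
| [1, Corollary 3] | $k\log k\log N$ | $k\log k\log N$ | $\log k\cdot\log(k\log N)$ | $\ell_2/\ell_1$ |
| [1, Corollary 4]† | $k\log N$ | $N\log N$ | $\log N\cdot\log(k\log N)$ | $\ell_2/\ell_1$ |
| [1, Corollary 5] | $k^2\log^2N$ | $k^2\log^2N$ | none | $\ell_2/\ell_1$ |
| Theorem 2 | $k\log N$ | $k^{3/2}2^{O(\Lambda^2)}$, or $k\,\mathrm{polylog}\,N$ ‡ | $\Lambda^2\log\Lambda$ | $\ell_2/\ell_1$ |
| Theorem 3† | $k\log(2N/k)$ | as Theorem 2 | $\Lambda^2\log\Lambda$ | $\ell_2/\ell_1$ |
| Theorem 4† | $k\log N$ | $k\log N$ ‡ | $\Lambda^2\log\Lambda$ | $\ell_1/\ell_1$ |
| Theorem 5 | $k\,2^{O(\Lambda^2)}$ | $k^{3/2}2^{O(\Lambda^2)}$ | none | $\ell_2/\ell_1$ |

TABLE I. Constant factors are suppressed, and $\Lambda=\log\log N$. The mark † means precomputed tables, and ‡ means randomized recovery.

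## II. Ingredients of the Construction

Write $[N]=\{0,\ldots,N-1\}$. Logarithms are to base 2. We assume that $N=2^n$ exceeds a sufficiently large constant, and that $k$ is a power of 4 with $2k\le N$. This loses nothing: we may pad $\mathbf x$ with zeros and round $k$ up, and the identity matrix suffices if $N$ is bounded or $k>N/8$. Put $\Lambda=\log n$.

Runtimes count arithmetic operations and comparisons on reals and on $O(\log N)$-bit words. Fields of characteristic 2 are constructed deterministically by [22].

### A. Bit Tests and Families of Hash Functions

A function $h:[N]\to[B]$ divides the indices into $B$ *buckets*. Its measurements of $\mathbf v\in\mathbb R^N$ are, for each bucket $b$, the sum $y_b$ of the entries in $b$, and for each $\ell\in[n]$ the sum $y_{b,\ell}$ of those entries in $b$ whose index has $\ell$th bit 1. These form a binary matrix with $(n+1)B$ rows.

We decode them to a vector $\mathbf z^h$, initially zero. For each bucket $b$, let $i$ be the index whose $\ell$th bit is 1 exactly when $|y_{b,\ell}|>|y_b-y_{b,\ell}|$. If $h(i)=b$, set $z^h_i=y_b$.

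**Definition 1.** *Let $\tau>0$. The function $h$ $\tau$-isolates $i$ in $\mathbf v$ if $\sum_{j\ne i,\ h(j)=h(i)}|v_j|\le\tau$. The $\tau$-load of $\mathbf v$ is $\sum_i\min(|v_i|/\tau,1)$.*

**Lemma 1.** *If $h$ $\tau$-isolates $i$ in $\mathbf v$, then $|z^h_i-v_i|\le\tau$.*

*Proof.* If $z_i^h$ is assigned, it equals $y_{h(i)}$, which is within $\tau$ of $v_i$. If $|v_i|>\tau$, then in each bit test the part of the bucket containing $i$ has the strictly larger absolute sum, so $z_i^h$ is assigned. Hence an unassigned index has $|v_i|\le\tau$. ∎

A *family* $\mathcal H$ is a finite list of such functions. Its *cost* is its total number of buckets. Stacking the measurements of its members gives $n+1$ rows per unit of cost.

**Definition 2.** *An index $i$ is well estimated if $|z_i^h-v_i|\le\tau$ for at least $3/4$ of the members $h$ of $\mathcal H$. The family is $(\tau,s)$-good for $\mathbf v$ if fewer than $s/2$ indices are not well estimated.*

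Let $\mathrm{Est}(\mathcal H,\mathbf v)$ be the coordinatewise median of the vectors $\mathbf z^h$. It is within $\tau$ of $\mathbf v$ at every well estimated index. Computing it does not require knowledge of $\tau$.

### B. Incoherent Binary Matrices and Small Hash Functions

Let $f_i\in\mathbb F_2[X]$ have the $n$ bits of $i$ as its coefficients. If $q$ is a power of 2 and $i\ne j$, then $f_i(\beta)=f_j(\beta)$ for fewer than $n$ elements $\beta\in\mathbb F_q$. The maps $i\mapsto f_i(\beta)$ are the row blocks of a Kautz–Singleton incoherent matrix [19]. They also give a standard hash function with a short description.

**Lemma 2.** *For each power of two $G$, there is a random function $g:[N]\to[G]$, using $O(\log(nG))$ random bits, with the following properties.*

*(a) Distinct indices collide with probability at most $G^{-1}+G^{-3}$.*

*(b) If $\mathbf w\ge0$, $\|\mathbf w\|_1\le\mu$ and $\|\mathbf w\|_\infty\le\mu/G^3$, then with probability at least $1-2/G$ every bucket has $\mathbf w$-weight at most $2\mu/G$.*

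*Proof.* Let $q$ be the least power of 2 with $q\ge nG^3$. Choose $\beta,\beta'\in\mathbb F_q$ uniformly, and let $g(i)$ consist of the first $\log G$ coordinates of $\beta'f_i(\beta)$ over $\mathbb F_2$. The collision probability is at most $n/q+1/G$, proving (a).

For (b), let $M=\|\mathbf w\|_1$ and let $M_a$ be the weight of bucket $a$. By (a),
$$\mathbb E\sum_a\Big(M_a-\frac MG\Big)^2=\mathbb E\sum_aM_a^2-\frac{M^2}G\le\|\mathbf w\|_2^2+\frac{M^2}{G^3}\le\frac{2\mu^2}{G^3}.$$
If some $M_a>2\mu/G$, the sum of squares exceeds $\mu^2/G^2$. Apply Markov's inequality. ∎

### C. Extractors

A map $E:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^\ell$ is a *strong $(\kappa,\epsilon)$-extractor* if $(\xi,E(X,\xi))$ is within statistical distance $\epsilon$ of uniform whenever $X$ has min-entropy at least $\kappa$ and the seed $\xi$ is independent and uniform.

**Theorem 1** (Guruswami, Umans and Vadhan [20]; see [21, Section 2.5] for the strong form). *For $\kappa\le n$ and constant $\epsilon>0$, there is a strong $(\kappa,\epsilon)$-extractor, computable in time $\mathrm{poly}(n)$, with $\ell\ge\kappa-O(1)$ and $d=\log n+O(\log^2(\kappa+2))$.*

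Given a map $E_s:[N]\times[D]\to[B_s]$, call the pairs $(\xi,b)\in[D]\times[B_s]$ *cells*. The index $i$ lies in the $D$ cells $(\xi,E_s(i,\xi))$. It is *exceptional* for a set $T$ of cells if more than $1/20$ of its cells belong to $T$.

**Lemma 3.** *There are powers of two $c=O(1)$ and $D=2^{O(\Lambda^2)}$ with the following property. For each power of two $s\le N$, there is a map $E_s$ with $B_s=\max(1,s/c)$, computable in time $\mathrm{poly}(n)$, such that every set containing at most $1/40$ of the cells has fewer than $s/4$ exceptional indices.*

*Proof.* If $s\le c$, use the constant map, for which no index is exceptional. Otherwise apply Theorem 1 with $\kappa=\log(s/4)$ and $\epsilon=1/40$. Take $c$ large enough that the output can be truncated to $\log(s/c)$ bits, and pad the seed to a common length. The uniform distribution on $s/4$ exceptional indices would land in $T$ with probability greater than $1/40+1/40$, a contradiction. ∎

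Throughout, $Q$ is the least power of 2 with $Q\ge Dn^6$. Thus $\log Q=O(\Lambda^2)$.

## III. Main Results

### A. Overview of Techniques

Suppose that $\mathbf v$ has $\tau$-load at most $W$ and that $s$ wrong estimates are tolerated. Placing a Kautz–Singleton matrix in every cell gives a good deterministic family of cost $O(Dn^2W^2/s)$. We can afford this whenever $W^2/s$ is well below $k$. Alternatively, sampling a few hash functions avoids the factor $Dn^2$, and needs few random bits whenever $W/s$ is small. Together these two families give the $\ell_1/\ell_1$ guarantee.

The $\ell_2/\ell_1$ guarantee is harder. It involves about $\log k$ scales, each with $W^2/s\ge k$, and at most of them $W/s$ is a power of $k$. Neither family is affordable there.

We therefore first obtain, deterministically, an $\ell_2$ error that is too large by a factor $Q^{O(1)}$. Even this weak bound forces the residual to be flat inside almost every cell. A single small random function then splits almost every cell into $Q$ evenly weighted parts. The size of an incoherent matrix is quadratic in the weight it must resolve, so this splitting divides the cost by $Q$. The same random function serves all of these scales.

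### B. Three Families of Hash Functions

**Lemma 4.** *Let $s\le N$, $G$ and $W\ge sG$ be powers of 2. There is a family with $O(DnW/(sG))$ members, each having $O(nW)$ buckets, and hence of cost*
$$O\big(Dn^2W^2/(sG)\big),$$
*for which the following hold whenever $\mathbf v$ has $\tau$-load at most $W$.*

*(a) (Full family.) If $G=1$, the family is deterministic and is $(\tau,s)$-good for $\mathbf v$.*

*(b) (Split family.) If $G>1$, the family uses $O(\log(nG))$ random bits. If at most $s/(120c)$ entries of $\mathbf v$ exceed $W\tau/(sG^3)$ in magnitude, it is $(\tau,s)$-good for $\mathbf v$ with probability at least $1-240/G$.*

*Proof.* Draw one function $g$ from Lemma 2, taking it to be constant if $G=1$. Let $q$ be the least power of 2 with $q\ge2^{13}nW/(B_sG)$. The members are
$$h_{\xi,\beta}(i)=\big(E_s(i,\xi),\,g(i),\,f_i(\beta)\big),\qquad \xi\in[D],\ \beta\in\mathbb F_q.$$
There are $Dq$ members, each with $B_sGq$ buckets, as claimed.

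Give index $i$ the weight $w_i=\min(|v_i|,\tau)$, and put $\mu=120W\tau/B_s$. The function $g$ divides each cell into $G$ parts. Let $T$ be the set of cells having a part of weight greater than $2\mu/G$.

The total weight is at most $W\tau$, so at most $1/120$ of the cells weigh more than $\mu$. In case (a), these cells include all of $T$.

In case (b), at most $1/120$ of the cells contain an index of weight greater than $\mu/G^3$. This is because $\mu\ge W\tau/s$ and $s/c\le B_s$. Every cell of neither kind belongs to $T$ with probability at most $2/G$, by Lemma 2(b). By Markov's inequality, with probability at least $1-240/G$ these remaining members of $T$ make up at most $1/120$ of all cells. Then $T$ contains at most $1/40$ of the cells.

By Lemma 3, fewer than $s/4$ indices are exceptional for $T$. Let $i$ be any other index. For at least $19/20$ of the seeds $\xi$, the part containing $i$ weighs at most $2\mu/G$. For such a seed and uniform $\beta$, the other indices in the bucket of $i$ have expected weight at most
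$$\frac nq\cdot\frac{2\mu}G\le\frac\tau{20}.$$
Their weight is therefore less than $\tau$ for at least $19/20$ of the $\beta$. In that event none of their weights was truncated, so $i$ is $\tau$-isolated. Thus at least $9/10$ of the members isolate $i$, and Lemma 1 completes the proof. ∎

**Lemma 5** (Sampled family). *Let $s\le N$, $W\ge s$ and $t$ be powers of 2. There is a random family of $t$ members and cost $O(tW)$, using $O(\Lambda^2+\log(tW/s))$ random bits. For each $\mathbf v$ of $\tau$-load at most $W$, it is $(\tau,s)$-good with probability at least $1-O(W/(st^2))$.*

*Proof.* Take $G=2^{13}W/B_s$ in Lemma 2, and consider $h(i)=(E_s(i,\xi),g(i))$ with $\xi$ and $g$ random. This function has $2^{13}W$ buckets and is described by $O(\Lambda^2+\log(W/s))$ bits. Choose $t$ descriptions 4-wise independently, as truncated values of a random polynomial of degree at most 3 over a sufficiently large binary field. This uses the stated number of bits.

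Define $\mathbf w$ and $\mu$ as in Lemma 4, and let $T$ consist of the cells weighing more than $\mu$. Fewer than $s/4$ indices are exceptional for $T$. Put $p_i=\Pr(|z_i^h-v_i|>\tau)$.

If the cell $(\xi,E_s(i,\xi))$ is outside $T$, the expected weight colliding with $i$ is at most $2\mu/G\le\tau/20$. As before, it follows that $p_i\le1/10$ for each nonexceptional $i$. Moreover, an error greater than $\tau$ requires $z_i^h\ne0$ or $|v_i|>\tau$. Hence $\sum_ip_i=O(W)$.

Let $X_i$ count the members that err by more than $\tau$ at $i$. By 4-wise independence,
$$\mathbb E(X_i-tp_i)^4\le tp_i+3t^2p_i^2\le4t^2p_i.$$
For nonexceptional $i$, this gives $\Pr(X_i>t/4)=O(p_i/t^2)$. The expected number of nonexceptional indices that are not well estimated is therefore $O(W/t^2)$. It reaches $s/4$ with probability $O(W/(st^2))$. ∎

### C. Recovery Algorithm: Peeling, Coarse Estimation, Fine Estimation

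The matrix $\mathcal M$ stacks the measurements of families $\mathcal P_j$, $\mathcal C_j$ and $\mathcal F_j$. These families, the integers $k_j$ and the procedure Merge are defined in the next three subsections. Measurements of the residual $\mathbf x-\widehat{\mathbf x}$ are obtained by linearity when they are needed.

**Algorithm 1** Recovery of $\mathbf x$ from $\mathcal M\mathbf x$

1. Set $\widehat{\mathbf x}\leftarrow\mathbf 0$.
2. PEELING. For each round $j$ in turn, compute $\mathbf z=\mathrm{Est}(\mathcal P_j,\mathbf x-\widehat{\mathbf x})$ and add $\mathbf z_{2k_j}$ to $\widehat{\mathbf x}$.
3. COARSE ESTIMATION. Compute $\mathrm{Est}(\mathcal C_j,\mathbf x-\widehat{\mathbf x})$ for every $j$. Merge these estimates and add the result to $\widehat{\mathbf x}$.
4. FINE ESTIMATION. Repeat Step 3 with the families $\mathcal F_j$, and output $\widehat{\mathbf x}$.

### D. Peeling

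**Lemma 6.** *Suppose $2s\le N$ and $|z_i-v_i|\le\tau$ outside a set $F$ of size at most $s$. Then*
$$\sigma_{|F|}(\mathbf v-\mathbf z_{2s})\le\sigma_s(\mathbf v)+4s\tau.$$

*Proof.* Let $S$ index the $s$ largest entries of $\mathbf v$, and $U$ the $2s$ largest entries of $\mathbf z$. The indices in $U\setminus F$ contribute at most $2s\tau$ to the residual.

Since $|U\setminus(S\cup F)|\ge s-|S\cap U|=|S\setminus U|$, we can match each $i\in S\setminus(U\cup F)$ with a distinct $j\in U\setminus(S\cup F)$. Then
$$|v_i|\le|z_i|+\tau\le|z_j|+\tau\le|v_j|+2\tau.$$
Consequently $\sum_{i\notin U\cup F}|v_i|\le\sigma_s(\mathbf v)+2s\tau$. Add the two contributions. ∎

Put
$$a_j=\lceil(9/8)^j\rceil,\qquad\gamma_j=2^{-a_j},\qquad k_0=k,\qquad k_{j+1}=\max(1,\gamma_jk_j).$$
The last round is the first $j$ with $k_{j+1}=1$. Since $\sum_{i<j}a_i\ge8(a_j-2)$, every round satisfies
$$1\le k_j\le2^{16}k\gamma_j^8.\tag{2}$$
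Also $\sum_ja_j\gamma_j=O(1)$ and $\sum_{i\le j}a_i=O(a_j)$.

The family $\mathcal P_j$ has parameters $W=4k_j/\gamma_j^2$ and $s=k_{j+1}$, so $W/s\le4\gamma_j^{-3}$. Let $A$ be a sufficiently large constant power of 2.

- If $\gamma_j>1/Q$, use a sampled family with $t=A\gamma_j^{-2}$ and fresh random bits. By (2) its cost is $O(k\gamma_j^4)$. It uses $O(\Lambda^2)$ bits and fails with probability $O(\gamma_j/A^2)$. There are $O(\log\Lambda)$ such rounds.
- If $\gamma_j\le1/Q$, use a full family. Its cost is $O(Dn^2k_j\gamma_j^{-5})=O(k\gamma_j^2)$. These rounds cost $O(k/Q)$ in total.

**Corollary 1.** *The peeling phase has cost $O(k)$ and uses $O(\Lambda^2\log\Lambda)$ random bits. Its output has at most $4k$ nonzero entries. For each $\mathbf x$ and $\eta>\sigma_k(\mathbf x)$, with probability at least $0.997$ the output satisfies $\|\mathbf x-\widehat{\mathbf x}\|_1=O(\eta)$.*

*Proof.* The cost and randomness were counted above, and $\sum_j2k_j\le4k$. Put $\eta_0=\eta$ and $\eta_{j+1}=(1+8\gamma_j)\eta_j$, so that $\eta_j=O(\eta)$.

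Suppose that the residual $\mathbf v$ before round $j$ has $\sigma_{k_j}(\mathbf v)\le\eta_j$. For $\tau=\gamma_j\eta_j/k_j$, its $\tau$-load is at most $2k_j/\gamma_j\le W$. This residual is independent of $\mathcal P_j$, so Lemma 4(a) or Lemma 5 applies. If $\mathcal P_j$ is good, Lemma 6 shows that the next residual has $\sigma_{k_{j+1}-1}\le\eta_{j+1}$. After the last round, this bounds its $\ell_1$ norm. The failure probabilities sum to $O(A^{-2})\le0.003$. ∎

### E. Coarse Estimation

The following procedure, Merge, combines estimates of different accuracies without knowing those accuracies.

**Lemma 7.** *Let $\eta>0$, $\|\mathbf v\|_1\le\eta$ and $\tau_j=2^j\eta/K$. Let $2K=s_{-1}\ge s_0\ge\cdots\ge s_J=1$ be integers. For $0\le j\le J$, suppose that $\mathbf z^{(j)}$ is within $\tau_j$ of $\mathbf v$ outside a set $F_j$ of fewer than $s_j$ indices. Define*
$$\mathbf u^{(-1)}=\mathbf 0,\qquad\mathbf u^{(j)}=\mathbf u^{(j-1)}+\big(\mathbf z^{(j)}-\mathbf u^{(j-1)}\big)_{2s_{j-1}}.$$
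*Then, for $p=1,2$,*
$$\|\mathbf v-\mathbf u^{(J)}\|_p^p\le\eta\tau_0^{p-1}+3\sum_{j=0}^Js_{j-1}(4\tau_j)^p.\tag{3}$$

*Proof.* Let $F_{-1}=\{i:|v_i|>\tau_{-1}\}$, which has fewer than $s_{-1}$ elements. We claim that $\mathbf u^{(j)}$ is within $4\tau_j$ of $\mathbf v$ outside $F_j$. This holds for $j=-1$.

Assume it for $j-1$. Outside $F_{j-1}\cup F_j$, the entries of $\mathbf z^{(j)}-\mathbf u^{(j-1)}$ have magnitude at most $4\tau_{j-1}+\tau_j=3\tau_j$. This union has fewer than $2s_{j-1}$ elements. Hence $\|\mathbf z^{(j)}-\mathbf u^{(j)}\|_\infty\le3\tau_j$, and the claim follows.

Let $I_j$ consist of $F_{j-1}$ and the indices changed at step $j$, so $|I_j|\le3s_{j-1}$. Suppose $j$ is the last step with $i\in I_j$. Then $i\notin F_j$, because $F_j\subseteq I_{j+1}$ for $j<J$ and $F_J$ is empty. Entry $i$ is never changed again, so its final error is at most $4\tau_j$.

An index in no $I_j$ has estimate zero and $|v_i|\le\tau_0$. These indices contribute at most $\eta\tau_0^{p-1}$. ∎

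If $k<Q^2$, omit the coarse phase. Otherwise take
$$K=k/Q^2,\qquad W_j=K2^{-j},\qquad s_j=K4^{-j}\qquad(0\le j\le\log_4K),$$
and let $\mathcal C_j$ be the full family with parameters $W_j,s_j$.

**Corollary 2.** *The coarse phase is deterministic and has cost $O(k/n)$. If the incoming residual has $\ell_1$ norm at most $\eta$, then the outgoing residual $\mathbf v$ satisfies, for some $\eta'=O(\eta)$,*
$$\|\mathbf v\|_1\le\eta',\qquad\|\mathbf v\|_2^2\le Q^3\eta'^2/k.\tag{4}$$

*Proof.* If $k<Q^2$, use $\|\mathbf v\|_2\le\|\mathbf v\|_1$. Otherwise $W_j^2/s_j=K$, so the total cost is $O(Dn^3K)=O(k/n)$. The incoming residual has $\tau_j$-load at most $W_j$, so every $\mathcal C_j$ is $(\tau_j,s_j)$-good. Inequality (3) gives $\ell_1$ error $O(\eta)$ and squared $\ell_2$ error $O(n\eta^2/K)$. Finally, $n\le Q$. ∎

### F. Fine Estimation

Take $K=k$, and let $\omega_j$ be the least power of 2 with $\omega_j\ge(j+1)^2$. Put
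$$W_j=k2^{-j},\qquad s_j=\max(1,k4^{-j}/\omega_j),$$
stopping at the first $J$ with $s_J=1$. Then $J\le\log_4k$, and
$$k4^{-j}/\omega_j\le s_j\le k4^{-j}\qquad(0\le j\le J).\tag{5}$$
The family $\mathcal F_j$ has parameters $W_j,s_j$.

- If $2^j<Q^5$, use a sampled family with $t=A\,2^{\lceil3j/4\rceil}$.
- If $2^j\ge Q^5$, use a split family with $G=Q$. This is permitted because $W_j/s_j\ge2^j$.

Each family needs $O(\Lambda^2)$ random bits. All of them read the same random string, which is independent of the peeling phase.

**Corollary 3.** *The fine phase has cost $O(k)$ and uses $O(\Lambda^2)$ random bits. Suppose the incoming residual satisfies (4) with $\eta'>0$. With probability at least $0.997$, the outgoing residual has $\ell_1$ norm $O(\eta')$ and $\ell_2$ norm $O(\eta'/\sqrt k)$.*

*Proof.* Put $\tau_j=\eta'/W_j$, so the $\tau_j$-load of $\mathbf v$ is at most $W_j$.

A sampled family costs $O(k2^{-j/4})$. By (5) and Lemma 5, it fails with probability $O(\omega_j2^{-j/2}/A^2)$. Both bounds are summable over $j$.

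A split family costs $O(Dn^2k\omega_j/Q)=O(k/n^2)$, so the split families cost $O(k/n)$ in total. By (4) and (5), the number of entries exceeding $\eta'/(s_jQ^3)$ in magnitude is at most
$$\frac{Q^3\eta'^2}{k}\cdot\frac{s_j^2Q^6}{\eta'^2}\le Q^94^{-j}s_j\le\frac{s_j}Q\le\frac{s_j}{120c}.$$
Lemma 4(b) therefore applies, with failure probability at most $240/Q$.

By a union bound, which needs no independence between scales, all the families are good with probability $1-O(A^{-2}+n/Q)\ge0.997$. In that event (3) gives $\ell_1$ error $O(\eta'\sum_j2^{-j})=O(\eta')$. Since $s_j=k4^{-j}/\omega_j$ for $0\le j<J$, it also gives squared $\ell_2$ error
$$O\Big(\frac{\eta'^2}k\Big(1+\sum_j\frac1{\omega_j}\Big)\Big)=O(\eta'^2/k).\qquad∎$$

Combining the three phases gives our main result.

**Theorem 2.** *For $1\le k\le N$, there is a random binary matrix $\mathcal M$ with $O(k\log N)$ rows, constructed from*
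$$O\big((\log\log N)^2\log\log\log N\big)$$
*random bits. Each entry is computable from those bits in time $\mathrm{polylog}\,N$. For each $\mathbf x\in\mathbb R^N$, with probability at least $0.99$, Algorithm 1 returns an $O(k)$-sparse vector $\widehat{\mathbf x}$ with*
$$\|\mathbf x-\widehat{\mathbf x}\|_1\le C\sigma_k(\mathbf x),\qquad\|\mathbf x-\widehat{\mathbf x}\|_2\le\frac C{\sqrt k}\,\sigma_k(\mathbf x),$$
*where $C$ is an absolute constant. The algorithm is deterministic and has runtime $k^{3/2}2^{O((\log\log N)^2)}$. A randomized recovery algorithm gives the same guarantee in time $k\,\mathrm{polylog}\,N$.*

*Proof.* By Corollaries 1–3, the total cost is $O(k)$, so there are $O(kn)$ rows, and the number of random bits is as stated. Every hash function is computable in time $\mathrm{poly}(n)$. Each phase adds $O(k)$ nonzero entries.

For every $\eta>\sigma_k(\mathbf x)$, the error bounds hold with $\eta$ in place of $\sigma_k(\mathbf x)$, with probability at least $0.994$. The algorithm does not depend on $\eta$, so we may let $\eta$ decrease to $\sigma_k(\mathbf x)$.

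Each hash function has $O(k)$ buckets. Subtracting $\widehat{\mathbf x}$ from its measurements and decoding them takes time $k\,\mathrm{poly}(n)$, including its share of the sorting needed for medians and merging. There are $O(n)$ families. By (2), (5) and Lemma 4, each has at most $Q^{O(1)}\sqrt k$ members. This gives the deterministic runtime.

The randomized algorithm takes each median over only $O(n)$ independently chosen members of the family. By Hoeffding's inequality, with probability at least $1-1/N$ this median is accurate at every well estimated index. Over all families, this adds $O(n/N)$ to the failure probability. ∎

## IV. Measurement-Optimal Variant

When $k$ is close to $N$, testing all $n$ bits of an index is wasteful. It is enough to locate the index within its cell.

**Theorem 3.** *For every $1\le k\le N$, the number of rows in Theorem 2 can be reduced to $O(k\log(2N/k))$, with the same random bits and error guarantee. The binary matrix is then constructed in time $\mathrm{poly}(N)$. The runtimes of Theorem 2 hold given tables computed together with the matrix.*

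*Proof.* The full and split families have total cost $O(k/n)$, and so account for $O(k)$ rows. We change only the sampled families.

For a member with seed $\xi$, label $i$ by its rank among the indices in the cell $(\xi,E_s(i,\xi))$. Reduce the label modulo $2^\ell$, where $\ell=\lceil\log(120N/B_s)\rceil$. Apply the bit tests to labels instead of indices. Decode a label to the index having that rank in the cell, if there is one, by table lookup.

At most $1/120$ of the cells contain more than $120N/B_s$ indices. Add these to $T$ in the proof of Lemma 5. The set $T$ still contains at most $1/40$ of the cells. Labels are distinct within every other cell, so Lemma 1 holds there, and the proof of Lemma 5 is otherwise unchanged.

Each bucket now needs $O(\log(2N/s))$ rows. The sampled families therefore have
$$O\Big(\sum_jk\gamma_j^4\big(\log\tfrac{2N}k+a_j\big)+\sum_jk2^{-j/4}\big(\log\tfrac{2N}k+j\big)\Big)=O\big(k\log\tfrac{2N}k\big)$$
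rows. ∎

## V. Runtime-Optimal Variant

Lau and Jedwab ask whether measurements and runtime can both be $O(k\log(N/k))$. For $k\le N^{1-\varepsilon}$ and the $\ell_1/\ell_1$ guarantee, this is compatible with our bound on the randomness of the matrix. As in [1, Corollary 4], we assume that the locations of the nonzero matrix entries are precomputed, so that each value $h(i)$ is read in constant time.

**Theorem 4.** *Under this assumption, the measurements of the peeling phase admit a randomized recovery algorithm with runtime $O(k\log N)$ and a nonuniform $\ell_1/\ell_1$ guarantee.*

*Proof.* Consider round $j$, with $W$ and $\tau$ as in Section III-D. Write $\gamma=\gamma_j$, $L=2k_j/\gamma$ and $\lambda=4k\gamma^2/k_j$. Call the at most $4k$ indices in the support of $\widehat{\mathbf x}$ *stored*.

We decode a member $h$ more economically. First compute only the bucket sums $y_b$ of the residual $\mathbf v$. Discard buckets holding more than $\lambda+1$ stored indices. From the others, keep the $L$ with largest $|y_b|$, by linear-time selection. Compute and decode the bit tests only for the kept buckets. There are $O(nW)$ buckets, so by (2) this takes time
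$$O\big(k+nW+nL(\lambda+1)\big)=O(k+nk\gamma).$$

For the analysis, obtain $\mathbf v'$ from $(|v_i|)_i$ by adding $\tau/\lambda$ at each stored index. Its $\tau$-load is at most $L+4k/\lambda\le W$. Suppose that $h$ $\tau$-isolates $i$ in $\mathbf v'$. Then it does so in $\mathbf v$, and the bucket of $i$ is not discarded.

At most $L$ buckets have $|y_b|>\tau$, because $\mathbf v$ has $\tau$-load at most $L$. Thus either the bucket of $i$ is kept, or $|v_i|\le2\tau$. In both cases $|z_i^h-v_i|\le2\tau$. Moreover, every $\mathbf z^h$ errs by more than $2\tau$ at no more than $2L\le W$ indices.

These are the only two facts about decoding used in Lemmas 4(a) and 5. Their proofs, with weights taken from $\mathbf v'$, show that $\mathcal P_j$ is $(2\tau,k_{j+1})$-good for $\mathbf v$ with the same probability bounds.

Now take the median over $r=Aa_j$ independently chosen members. If a fraction $\phi_i\le1/4$ of the family errs at $i$, this median errs with probability at most
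$$\big(4\phi_i(1-\phi_i)\big)^{r/2}\le4\phi_i(3/4)^{r/2-1}.$$
We have $\sum_i\phi_i\le W$. The probability of at least $k_{j+1}/2$ such errors is therefore $O(\gamma^{-3}(3/4)^{r/2})$. For large $A$, these probabilities sum to at most $0.003$ over all rounds. Lemma 6, with $2\tau$ in place of $\tau$, then gives the induction in Corollary 1.

Sorting the $rL$ decoded entries, taking medians and updating $\widehat{\mathbf x}$ takes time $O(k+rLn)$. Round $j$ therefore takes time $O(a_j(k+nk\gamma_j))$. By (2), the sum of $a_j$ over all rounds is $O(\log2k)$. Since also $\sum_ja_j\gamma_j=O(1)$, the total runtime is $O(kn)$. ∎

## VI. Deterministic Variant

Using full families throughout removes all randomness, at the price of a factor $Q^{O(1)}$ in the number of measurements.

**Theorem 5.** *There is a deterministic binary matrix with $k\,2^{O((\log\log N)^2)}$ rows, each entry computable in time $\mathrm{polylog}\,N$, for which a deterministic algorithm attains the $\ell_2/\ell_1$ guarantee for every $\mathbf x$ in time $k^{3/2}2^{O((\log\log N)^2)}$.*

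*Proof.* If $4nk>N$, use the identity matrix. Otherwise use a full family in every peeling round, at total cost $O(Dn^2k)$. Then run the coarse phase with $K$ the least power of 4 satisfying $K\ge nk$, and omit the fine phase.

The coarse phase costs $O(Dn^4k)$. By the proof of Corollary 2, the squared $\ell_2$ error is $O(n\sigma_k(\mathbf x)^2/K)=O(\sigma_k(\mathbf x)^2/k)$. There are $Q^{O(1)}\sqrt k$ hash functions, each decoded in time $k\,\mathrm{poly}(n)$. ∎

## VII. Conclusion and Further Research

We have shown that $(\log\log N)^{2+o(1)}$ random bits suffice to construct binary matrices with an order-optimal number of measurements and a nonuniform $\ell_2/\ell_1$ guarantee. The exponent 2 comes only from Theorem 1. Strong extractors with constant entropy loss and seed length $d\ge\log n$ would give $O(d\log d)$ random bits by the same proof.

Two questions are left open here. The first is whether the remaining random bits can be removed without increasing the order of the measurement count. The second is whether the runtime of Theorem 4 can be attained with the $\ell_2/\ell_1$ guarantee and equally few random bits in the matrix.
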